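\documentclass[a4paper, 11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Honest confidence bands in nonparametric regression when the design is chosen in stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On an equispaced design, an honest confidence band can adapt between two Hölder balls, of regularities $r<s$, only if a crown of width $(\log n/n)^{r/(2r+1)}$ is removed around the smoother ball. This note asks how much of that is due to the design being fixed. When the design is chosen in $k\geq2$ stages, $\log n$ is replaced by the $k$-th iterated logarithm, and we find the exact constant. Moreover, with nothing removed from the model, a single honest band adapts to the measure of the set on which the function is rough.
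\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}\label{model}
Y_i=f(X_i)+\varepsilon_i,\qquad 1\leq i\leq n,
\end{equation}
with independent $\mathcal N(0,\sigma^2)$ errors of known variance and design points $X_i\in[0,1]$ selected by the statistician. We write $P_f$ for the law of the data and $E_f$ for the corresponding expectation.

For $t>0$ and $q=\lceil t\rceil-1$, put
$$[f]_t=\sup_{x\neq y}\frac{|f^{(q)}(x)-f^{(q)}(y)|}{|x-y|^{t-q}},\qquad r_n(t)=\Big(\frac{\log n}{n}\Big)^{t/(2t+1)}.$$
Given $B>0$, the Hölder ball $\Sigma(t)$ consists of the functions on $[0,1]$ with $\|f\|_\infty\leq B$ and $[f]_t\leq B$. Fix $0<r<s$, let $d$ be the sup-norm distance, and set
$$\tilde\Sigma(r,\rho_n)=\{f\in\Sigma(r):d(f,\Sigma(s))\geq\rho_n\},\qquad \mathcal P_n=\Sigma(s)\cup\tilde\Sigma(r,\rho_n).$$

\begin{definition}[Honesty and adaptivity]
A band $C_n$ assigns a data-dependent interval to each $x\in[0,1]$, and its diameter $|C_n|$ is the supremum of their lengths. It is honest with level $\alpha$ over a model if the infimum of $P_f(f\in C_n)$ over that model has lower limit at least $1-\alpha$. It is adaptive over $\mathcal P_n$ if $E_f|C_n|$ is uniformly $O(r_n(s))$ on $\Sigma(s)$ and uniformly $O(r_n(r))$ on $\tilde\Sigma(r,\rho_n)$.
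\end{definition}

Since Low \cite{Low} and Genovese and Wasserman \cite{GW}, it has been known that a band which is honest over all of $\Sigma(r)$ cannot take advantage of extra smoothness. The usual remedies are to weaken the notion of coverage \cite{GW,CLM}, to assume self-similarity \cite{GN,Bull,Arm}, or to pass to $\mathcal P_n$, as Hoffmann and Nickl \cite{HN} proposed for densities. Massé and Meiniel \cite{MM} carried the last remedy over to model~\eqref{model} with $X_i=i/n$. They showed that a crown of width $\rho_n$ of order $r_n(r)$ is sufficient and, for $r>1/2$, necessary.

Unlike a density model, a regression has a design, and the design need not be settled in advance. We ask what the crown becomes if one may look at the data once, or a few times, before placing the remaining points.

\begin{definition}[Stages]
In a $k$-stage design, the $n$ observations are collected in $k$ successive batches, possibly empty. The first batch is deterministic. The size and the points of each later batch are measurable functions of the observations in the earlier batches.
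\end{definition}

Thus $k=1$ is a fixed design and $k=n$ is a fully sequential one. We allow $k$ to depend on $n$. Define $\log_1n=\log n$ and $\log_{k+1}n=\max(1,\log\log_kn)$, and let $\log^*n$ be the least $k$ with $\log_kn=1$.

We show that the critical crown has width of order $(\log_kn/n)^{r/(2r+1)}$, and we compute the constant. One intermediate look at the data therefore makes the crown negligible compared with the estimation rate $r_n(r)$. We also show that the negative result for the full ball fails as soon as $k\geq2$. A band can be honest over all of $\Sigma(r)$ and still be narrower than the worst case, by an unbounded factor, at every function which is smooth outside a small enough set. We find the optimal diameter in terms of $k$ and of the measure of that set.

Earlier work on sequential designs is mostly concerned with estimation or optimisation. Over Hölder balls these designs do not improve the polynomial rate of estimation (Castro, Willett and Nowak \cite{CWN}, Bull \cite{Bull2}), and Paquier et al.\ \cite{PTPK} reach a similar conclusion for minimisation. Simchowitz et al.\ \cite{Sim} observe in convex regression that a procedure tailored to one given function can save a logarithm. Zhao \cite{Zhao} studies the instance-dependent cost of certifying the maximum of a Lipschitz function.

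The closest results concern sparse vectors. Repeatedly discarding the coordinates which look null is the distilled sensing of Haupt, Castro and Nowak \cite{HCN}. Malloy and Nowak \cite{MN} and Castro \cite{Castro} show that sequential support recovery costs the logarithm of the sparsity instead of that of the dimension. Agarwal et al.\ \cite{AAAK} obtain iterated logarithms, up to constants, for finding the most biased coins in $k$ rounds. We borrow the elimination scheme and its tower of sample sizes from these papers, and the optimal recovery kernel from Korostelev \cite{Kor}, Donoho \cite{Don} and Lepski and Tsybakov \cite{LT}.

The additional difficulty for a band is that it may not assume sparsity: it has to certify from the data that nothing was missed. We do this with a reflection inequality, which bounds the probability of missing a deviation by a small multiple of the probability of finding it. Section~\ref{sec:main} states the results and derives them from four propositions, which are proved in Section~\ref{sec:aux}.

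\section{Honest confidence bands for multistage designs}\label{sec:main}

\subsection{The main results}

Let $\psi$ minimise $\|\psi\|_2$ among the functions on $\mathbb R$ with $[\psi]_r\leq1$ and $\psi(0)\geq1$. We use the following known facts (Donoho \cite{Don}, Leonov \cite{Leo}; see also \cite{LT,DS}): the minimiser exists, is even, has compact support, and satisfies $|\psi|\leq\psi(0)=1$. For $r\leq1$ it is $(1-|x|^r)_+$. For $u>0$, define $h_n(u)$ and $\omega_n(u)$ by
$$nB^2h_n(u)^{2r+1}\|\psi\|_2^2=\sigma^2u^2,\qquad
\omega_n(u)=Bh_n(u)^r=B^{\frac1{2r+1}}\Big(\frac{\sigma^2u^2}{n\|\psi\|_2^2}\Big)^{\frac r{2r+1}}.$$
This is the height of the tallest bump in $\Sigma(r)$ whose signal-to-noise ratio under a uniform design is $u$.

In both theorems, $0<\alpha<1/2$, $r$ is not an even integer, $k=k_n\geq2$ is any sequence, and $\ell=\log_kn$.

\begin{theorem}\label{thm1}
\leavevmode
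\begin{itemize}
\item Suppose that some $k$-stage design admits a band which is honest with level $\alpha$ and adaptive over $\mathcal P_n$. Then
$$\liminf_n\frac{\rho_n}{\omega_n(\sqrt{2\ell})}>0,$$
and this lower limit is at least $1$ if $\ell\to\infty$.
\item For every $\epsilon>0$ there is a constant $C$ such that a design and a band with these properties exist for $\rho_n=(1+\epsilon)\,\omega_n(\sqrt{2\ell}+C)$.
\end{itemize}
\end{theorem}

In particular, a crown of order $n^{-r/(2r+1)}$ is achievable if and only if $k\geq\log^*n-O(1)$, and no design does better.

The second theorem removes nothing from the model. For $0\leq\mu\leq1$, let
$$\Sigma_\mu=\big\{f\in\Sigma(r):\ \Leb\{f\neq f_0\}\leq\mu\text{ for some }f_0\in\Sigma(s)\big\},\qquad K=1+\mu\,n^{1/(2r+1)}.$$
These classes increase from $\Sigma_0=\Sigma(r)\cap\Sigma(s)$ to $\Sigma_1=\Sigma(r)$.

\begin{theorem}\label{thm2}
\leavevmode
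\begin{itemize}
\item Let $C_n$ be honest with level $\alpha$ over $\Sigma(r)$ for some $k$-stage design. Let $\mu=\mu_n$ be any sequence, and put $u_n=\max(\sqrt{\ell/2},\sqrt{2\log K})$. Then
$$\liminf_n\ \sup_{f\in\Sigma_\mu}E_f|C_n|/\omega_n(u_n)>0.$$
If $u_n\to\infty$, then for every $\epsilon>0$,
$$\liminf_n\ \sup_{f\in\Sigma_\mu}P_f\big(|C_n|\geq(2-\epsilon)\,\omega_n(u_n)\big)\geq1-\alpha.$$
\item For every $\epsilon>0$ there are a constant $C$, a $k$-stage design and a band $C_n$, honest with level $\alpha$ over $\Sigma(r)$, such that $|C_n|\leq Cr_n(r)$ and, for $n$ large enough and all $\mu\in[0,1]$ simultaneously,
$$\sup_{f\in\Sigma_\mu}P_f\Big(|C_n|>(2+\epsilon)\,\omega_n\big(\sqrt{\ell/2}+\sqrt{2\log K}+C\big)\Big)\leq\frac1n.$$
\end{itemize}
\end{theorem}

The optimal expected diameter over $\Sigma_\mu$ is therefore always of order
$$\Big(\frac{\log_kn+\log K}{n}\Big)^{r/(2r+1)},$$
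and one band attains it for every $\mu$. The constant is exact when either of $\ell$ and $\log K$ is negligible compared with the other. When $\log K/\ell\to\infty$, the lower bound uses honesty over $\Sigma_\mu$ only, so that knowing $\mu$ would not even improve the constant. When $\ell$ and $\log K$ diverge at the same rate, we determine the constant only within a factor $2^{2r/(2r+1)}$.

For example, take $r=1$, so that $\|\psi\|_2^2=2/3$, and fix $k\geq2$. The critical crown, the optimal diameter over $\Sigma_0$ and the optimal diameter over $\Sigma_1$ are respectively
$$\Big(\frac{3B\sigma^2\log_kn}{n}\Big)^{1/3},\qquad\Big(\frac{6B\sigma^2\log_kn}{n}\Big)^{1/3},\qquad\Big(\frac{8B\sigma^2\log n}{n}\Big)^{1/3}.$$
The last is twice Korostelev's minimax error \cite{Kor}.

The statements about orders remain true for even integers $r$ and, when $r$ and $s$ are not integers, for the wavelet balls used in \cite{MM}; see the end of Section~\ref{sec:est}.

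Throughout, $\eta=n^{-1/(2r+1)}$. We fix $R\geq1$ so large that $\psi$ vanishes outside $(-R,R)$ and $2\|\psi^{(q)}\|_\infty\leq R^{r-q}$, where $q=\lceil r\rceil-1$. Constants $C_0$ depend only on $r,s,B,\sigma$. Constants $c,C$ may also depend on the small parameters $v$ and $\delta$ introduced below. Inequalities are meant for $n$ large enough.

\subsection{Proof of the lower bounds}\label{sec:lb}

Fix a $k$-stage design. Given $u$, write $h=h_n(u)$, $w=\omega_n(u)$, and
$$b_t=w\,\psi\Big(\frac{\cdot-t}{h}\Big),\qquad I(t)=\sigma^{-2}\sum_{i=1}^nb_t(X_i)^2.$$
Wherever it lies, each design point contributes $u^2/n$ to $\int_{\mathbb R}I(t)\,dt$. Let $I_1(t)$ be the part of $I(t)$ which comes from the first stage. It is not random.

We now define a prior. Its parameters are a fixed $v\in(0,1)$, sequences $u\to\infty$ and $\nu\to\infty$ with $u=O(\sqrt{\log n})$, and an interval $J\subset[0,1]$ with $|J|\geq n^{-a}/2$ for some fixed $a<1/(2r+1)$. We require that
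\begin{equation}\label{window}
\#\{\text{first-stage points in }J\}\leq(1+v)n|J|,\qquad E_0\#\{i:X_i\in J\}\leq4n|J|/v.
\end{equation}
This holds for $J=[0,1]$. It also holds for some member of any partition of $[0,1]$ into equal intervals. Indeed, by Markov's inequality, a proportion at least $v/2$ of them satisfy the first condition and at most $v/4$ violate the second.

Cut $J$ into $M=\lfloor v|J|/(8Rh)\rfloor\geq n^c$ equal blocks $Q_m$. The core of a block is the set of its points at distance at least $2Rh$ from its ends. The cores have total length at least $|J|/(1+v)$. Let $U$ be the uniform law on their union, and put
$$S_1=(1+v)^3u^2,\qquad A=\{t:I_1(t)\leq S_1\}.$$
Since $\int I_1\,dU\leq(1+v)^2u^2$, Markov's inequality gives $U(A)\geq v/2$. In the same way, for every outcome of the experiment,
\begin{equation}\label{lowinfo}
U\{t:I(t)\leq S_1\}\geq v/2\qquad\text{if }J=[0,1].
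\end{equation}

We assume that $\pi=\nu/M\to0$. Independently, draw $t_m$ uniformly in the core of $Q_m$, and draw $\xi_m\in\{-1,0,1\}$ with probabilities $\pi/2,1-\pi,\pi/2$. Let $\Pi$ be the law of
$$f=\sum_{m=1}^M\xi_m1_A(t_m)\,b_{t_m},$$
and let $P_\Pi$ be the corresponding mixture. The supports of the bumps are at least $2Rh$ apart, so $f\in\Sigma(r)$ by the choice of $R$.

The first proposition says that if there are enough bumps, no design finds them all. The second says that if there are not too many, $k$ stages find none of them.

\begin{proposition}\label{prop1}
If $J=[0,1]$ and $\nu\exp(-vu^2-S_1/2)\to\infty$, then $P_\Pi(\|\hat f-f\|_\infty<w)\to0$ for every sequence of estimators $\hat f$.
\end{proposition}

\begin{proposition}\label{prop2}
If $\ell\to\infty$ and $\sqrt{S_1/2}+\sqrt{\log\nu+vS_1}\leq(1-v)\sqrt\ell$, then the total variation distance between the laws of the data under $P_\Pi$ and $P_0$ tends to $0$.
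\end{proposition}

For bounded $u$ a single bump is enough. Take $u=1-2\alpha$. Some $t\in[0,1]$ has $E_0I(t)\leq u^2$. The Kullback divergence of $P_0$ from $P_{b_t}$ is $E_0I(t)/2$, so Pinsker's inequality gives $\TV(P_0,P_{b_t})\leq u/2$. A band which is honest over $\{0,b_t\}$ therefore satisfies
\begin{equation}\label{twopoint}
P_0\big(|C_n|\geq\omega_n(1-2\alpha)\big)\geq P_0(0\in C_n,\ b_t\in C_n)\geq(1-2\alpha)/2-o(1).
\end{equation}

\begin{proof}[Proof of the first part of Theorem~\ref{thm2}]
We argue along subsequences. If $u_n$ is bounded, the claim follows from \eqref{twopoint}, since $0\in\Sigma_\mu$. Suppose that $u_n\to\infty$. Take $J=[0,1]$, fix $\zeta\in(0,1)$, and let $u=\zeta u_n$. Whenever Proposition~\ref{prop1} applies, we use it for the midpoint of the band, and honesty gives
\begin{equation}\label{wide}
P_\Pi(|C_n|\geq2w)\geq1-\alpha-o(1).
\end{equation}

If $u_n=\sqrt{2\log K}$, take $\nu=K^\zeta$. Then $\pi\to0$ because $K\leq2/\eta$. As $u^2/2=\zeta^2\log K$, Proposition~\ref{prop1} applies for small $v$. With probability tending to one there are at most $2\nu$ bumps, and their supports have measure at most $CK^\zeta\eta\log K\leq(K-1)\eta=\mu$. So $\Pi(\Sigma_\mu)\to1$, and \eqref{wide} bounds the supremum over $\Sigma_\mu$ from below.

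If $u_n=\sqrt{\ell/2}$, take $\nu=e^{\zeta\ell/4}\leq\log n$. Now $u^2/2=\zeta^2\ell/4$ and $(\zeta+\sqrt\zeta)/2<1$, so both propositions apply for small $v$. Hence \eqref{wide} holds with $P_0$ in place of $P_\Pi$.

In both cases $w=\zeta^{2r/(2r+1)}\omega_n(u_n)$, and it remains to take $\zeta$ close to $1$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm1}]
If $\|f\|_\infty\leq w$ and $|x-y|=o(w^{1/s})$, then
\begin{equation}\label{osc}
d(f,\Sigma(s))\geq|f(x)-f(y)|/2-o(w).
\end{equation}
Indeed, any $g\in\Sigma(s)$ within distance $w$ of $f$ has $\|g\|_\infty\leq2w$. Lemma~\ref{holder}(a) below, used at scale $w^{1/s}$, then gives $|g(x)-g(y)|=o(w)$.

Suppose first that, along a subsequence, $\ell$ is bounded and $\rho_n/\omega_n(\sqrt{2\ell})\to0$. The bump in \eqref{twopoint} goes from $w$ to $0$ over a distance $Rh=o(w^{1/s})$, so it belongs to $\tilde\Sigma(r,\rho_n)$ by \eqref{osc}. Then \eqref{twopoint} contradicts $E_0|C_n|=O(r_n(s))$.

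Suppose next that, along a subsequence, $\ell\to\infty$ and $\rho_n/\omega_n(\sqrt{2\ell})$ has a limit smaller than $1$. To reach the full height $w$ in \eqref{osc} we need bumps of both signs close to one another, and this is the purpose of $J$. Choose $u=\zeta\sqrt{2\ell}$ with $\zeta<1$ and $\lim\rho_n/w<1$, and let $\nu=\ell$. Choose $J$ satisfying \eqref{window}, of length $1/\lceil n^a\rceil$, where
$$\frac{r}{s(2r+1)}<a<\frac1{2r+1}.$$
Then $|J|=o(w^{1/s})$. As $\nu U(A)\to\infty$, with probability tending to one $f$ takes both values $w$ and $-w$ in $J$, and hence belongs to $\tilde\Sigma(r,\rho_n)$.

By honesty, the band contains a point with ordinate of modulus at least $w$, with $P_\Pi$-probability at least $1-\alpha-o(1)$. For small $v$, Proposition~\ref{prop2} transfers this to $P_0$. Since the band is also honest at $0$, we get $P_0(|C_n|\geq w)\geq1-2\alpha-o(1)$, which again contradicts adaptivity.
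\end{proof}

\subsection{Proof of the upper bounds}\label{sec:ub}

\subsubsection{Construction of the design}

We first guess $f$ with an oversmoothed pilot estimator, and then try to refute the guess at several resolutions in parallel. Fix a small $\delta\in(0,1/10)$ and a large integer $\lambda_0$, on which the constants $c,C$ do not depend. Let $\gamma=0$ for Theorem~\ref{thm1} and $\gamma=1/2$ for Theorem~\ref{thm2}. Put
$$\kappa=\frac{\psi}{\int\psi},\qquad\beta=\frac{\|\psi\|_2^2}{\int\psi},\qquad\theta=\min\Big(\frac{1-\beta}3,\frac{\beta\delta^{3/2}}2\Big).$$
Lemma~\ref{kernel} shows that $0<\beta<1$.

The first stage contains two independent equispaced samples: a main sample of size $N=\lfloor(1-3\delta)n\rfloor$ and a pilot sample of size $\lfloor\delta n\rfloor$. On the main sample we use the estimator
\begin{equation}\label{GM}
\hat f(x)=\sum_{i=1}^NY_i\int_{(i-1)/N}^{i/N}\frac1h\,\kappa\Big(\frac{y-x}h\Big)\,dy.
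\end{equation}

A \emph{level} is an integer $\lambda$ with $\lambda_0\leq\lambda\leq\lambda_1=(1-\delta)\log(1/\eta)$. The objects which follow all depend on $\lambda$. Define
$$z=\sqrt{2\lambda},\qquad\tau=\sqrt{\frac{2(\ell+\delta\lambda)}{(1-\delta)^3}},\qquad u=z+(1-\gamma)\tau+1,$$
$$h=h_N(u),\qquad w=\omega_N(u),\qquad\varsigma=\beta w/u.$$
Note that $c\eta\leq h\leq C\eta\log n$. Also $u\leq2\tau/\sqrt\delta$, so that
\begin{equation}\label{theta}
\theta w\leq\delta\tau\varsigma.
\end{equation}
The pilot $g$ is computed as in \eqref{GM} from the pilot sample. Its kernel is bounded, supported in $[-1,1]$, and reproduces polynomials of degree at most $\lceil s\rceil$. Its bandwidth is
$$H=\eta\exp\big((\log n)^{2/3}\big)\ \text{ if }\lambda\leq\sqrt{\log n},\qquad H=\eta(\log n)^2\ \text{ otherwise}.$$

The grid of the level is $G=\{i/M:0\leq i\leq M\}$, where now $M=\lceil1/(\delta h)\rceil$. Its points within distance $H$ of $0$ or $1$ are called edge points, and the others interior points. To \emph{measure $x$ with precision $L$} is to average $\lceil2\sigma^2(L+1)/(\theta w)^2\rceil$ new observations taken at $x$. The result is within $\theta w$ of $f(x)$, except with probability at most $e^{-L}$. The edge points are measured during the first stage, with precision $3\log n$.

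For the interior points, let
$$L_1=(1-\delta)^2\tau^2/2,\qquad L_{j+1}=\min\big(e^{(1-\delta)L_j},\,3\log n\big),$$
and let $k'$ be the first $j\geq2$ with $L_j=3\log n$.
\begin{itemize}
\item A point $x$ passes test $1$ if $|\hat f(x)-g(x)|>\tau\varsigma$.
\item The \emph{survivors} of stage $j$ are the points which pass tests $1,\dots,j$. At stage $j$, for $2\leq j\leq k'$, each survivor $x$ of stage $j-1$ is measured with precision $L_j$. It passes test $j$ if the result differs from $g(x)$ by more than $2\theta w$.
\item The level is abandoned as soon as a stage $j<k'$ has more than $M(e^{-L_j}+2(\log n)^{-4})$ survivors, or if stage $k'$ has more than $e^{(1-2\delta)\lambda}$ survivors. Otherwise it is \emph{accepted}.
\end{itemize}
An accepted level returns the following estimate on $G$:
$$\tilde f(x)=\begin{cases}
g(x)+\gamma\,(\hat f(x)-g(x))&\text{if $x$ fails test 1,}\\
g(x)&\text{if $x$ is eliminated by a later test,}\\
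\text{the last measurement at $x$}&\text{for final survivors and edge points.}
\end{cases}$$

Finally, we add a default level, which is always accepted. It has $u=(1+\delta)\sqrt{2\log(1/\eta)}+1$ and $H=\eta(\log n)^2$, with $h,w,\varsigma,G$ defined from $u$ as above. It measures its edge points in the same way and returns $\tilde f=\hat f$ at its interior points.

\begin{lemma}\label{budget}
If $\lambda_0$ is large enough, then $k'\leq\min(k,\log n)$ and $L_j\geq\lambda+j$ for $2\leq j\leq k'$. All the levels, run in parallel, use at most $n$ observations.
\end{lemma}

\begin{proof}
Put $y_j=(1-\delta)L_j$, and take $\delta\lambda_0\geq3$, so that $y_1\geq\log_kn+3$. For $j+1<k'$ we have $y_{j+1}\geq e^{y_j}/2\geq2y_j$. By induction, $y_j\geq\log_{k+1-j}n+3$ for $j<\min(k,k')$. If $k'\geq k$, this gives $e^{y_{k-1}}\geq e^3\log n$, and hence $k'=k$. The doubling of $y_j$ gives $k'\leq\log n$. Together with $e^{\delta\lambda}\geq\lambda+2$ and $3\log n\geq\lambda+k'$, it also gives $L_j\geq\lambda+j$.

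Since $M/w^2\leq Cn$, the number of observations used by level $\lambda$ after the first stage is at most
$$Cn\sum_{j<k'}\big(e^{-L_j}+2(\log n)^{-4}\big)L_{j+1}\leq Cn\Big(\sum_{j<k'}e^{-\delta L_j}+(\log n)^{-2}\Big).$$
The last sum is at most $Ce^{-\delta^2\lambda}$. The total over $\lambda_0\leq\lambda\leq\lambda_1$ is therefore at most $\delta n$ for large $\lambda_0$. There are $n^{o(1)}$ edge points in all, and they use $n^{2r/(2r+1)+o(1)}\leq\delta n$ observations.
\end{proof}

Any observations left over are placed arbitrarily in the last batch and ignored.

\subsubsection{Proof of honesty and adaptivity}

Write $\|\cdot\|_G$ for the maximum modulus over the grid. The next two propositions hold for $\lambda_0$ large enough, uniformly in the level. The first says that an accepted level can be trusted whatever $f$ is. The second identifies levels which are accepted.

\begin{proposition}\label{prop3}
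For every $f\in\Sigma(r)$,
$$P_f\big(\lambda\text{ is accepted and }\|\tilde f-f\|_G>w\big)\leq Ce^{-\delta\lambda}+n^{-2}.$$
\end{proposition}

\begin{proposition}\label{prop4}
Suppose that $f\in\Sigma(s)$, or that $f\in\Sigma_\mu$ with $\log K\leq(1-3\delta)\lambda$. Then $\lambda$ is accepted on an event of probability at least $1-1/n$. If $f\in\Sigma(s)$ and $\gamma=0$, then also $\|\tilde f-f\|_G\leq\delta w$ on that event.
\end{proposition}

To pass from the grid to the interval, we use Lemma~\ref{holder}(a). If $[F]_r\leq C_0$, it gives $\|F\|_\infty\leq\|F\|_G+C_0\delta^{r\wedge1}(\|F\|_\infty+w)$. For small $\delta$ and $\|F\|_G\leq2w$, it follows that
\begin{equation}\label{grid}
\|F\|_\infty\leq\|F\|_G+C_0\delta^{r\wedge1}w.
\end{equation}

\begin{proof}[Proof of the second part of Theorem~\ref{thm2}]
Take $\gamma=1/2$ and select the accepted level with the smallest $w$. Let $C_n$ be the pointwise envelope of $\{\varphi\in\Sigma(r):\|\varphi-\tilde f\|_G\leq w\}$, or $\{0\}$ if that set is empty. By \eqref{grid}, $|C_n|\leq(2+C_0\delta^{r\wedge1})w$. The default level ensures that $|C_n|\leq Cr_n(r)$.

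By Lemma~\ref{kernel}, the default level has $\|\tilde f-f\|_G>w$ with probability at most $Me^{-(u-1)^2/2}+n^{-2}=o(1)$. Summing Proposition~\ref{prop3} over the other levels, we obtain
$$\sup_{f\in\Sigma(r)}P_f(f\notin C_n)\leq Ce^{-\delta\lambda_0}+o(1).$$
The band is thus honest if $\lambda_0$ is large enough.

Let $f\in\Sigma_\mu$ and $\lambda=\max(\lambda_0,\lceil\log K/(1-3\delta)\rceil)$. If $\lambda\leq\lambda_1$, this level is accepted with probability at least $1-1/n$, and its parameter $u$ satisfies
$$u\leq(1+C_0\sqrt\delta)\big(\sqrt{\ell/2}+\sqrt{2\log K}\big)+C_0\sqrt{\lambda_0}.$$
If $\lambda>\lambda_1$, then $\log K\geq(1-4\delta)\log(1/\eta)-1$, and the default level satisfies the same bound. Since $\omega_N(u)\leq(1+C_0\delta)\omega_n(u)$, it remains to take $\delta$ small in terms of $\epsilon$.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm1}]
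Take $\gamma=0$ and use only the level $\lambda_0$, for which $u\leq(1+C_0\delta)\sqrt{2\ell}+C_0\sqrt{\lambda_0}$. Declare $f$ smooth if this level is accepted and $\|\tilde f-\varphi\|_G\leq\delta w$ for some $\varphi\in\Sigma(s)$. By Proposition~\ref{prop4}, a function of $\Sigma(s)$ is declared smooth with probability at least $1-1/n$.

If $f\in\Sigma(r)$ is declared smooth and $\|\tilde f-f\|_G\leq w$, then \eqref{grid} gives $d(f,\Sigma(s))\leq(1+C_0\delta^{r\wedge1})w$. This is less than $\rho_n$ if $\delta$ is small and the constant in the theorem is large. By Proposition~\ref{prop3}, for large $\lambda_0$, a function of $\tilde\Sigma(r,\rho_n)$ is therefore declared smooth with probability at most $\alpha/2$.

For $t=r,s$, the main sample provides a local polynomial estimator $f^*_t$ with $\sup_{\Sigma(t)}E_f\|f_t^*-f\|_\infty\leq C_0r_n(t)$ (Tsybakov \cite[Theorem~1.8]{Tsy}). Let $C_n$ be $f_s^*\pm Lr_n(s)$ if $f$ is declared smooth, and $f_r^*\pm Lr_n(r)$ otherwise. By Markov's inequality, the probability of non-coverage over $\mathcal P_n$ is at most $\alpha/2+C_0/L$, which is at most $\alpha$ for large $L$. The diameter never exceeds $2Lr_n(r)$, and on $\Sigma(s)$ its expectation is at most $2Lr_n(s)+2Lr_n(r)/n$.
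\end{proof}

\section{Auxiliary results}\label{sec:aux}

We begin with the two propositions behind the lower bounds. We then collect what is needed about Hölder functions and kernel estimators, prove the reflection inequality, and analyse the levels.

\subsection{Proof of Proposition~\ref{prop1}}

Each $X_i$ is a function of $Y_1,\dots,Y_{i-1}$, so
$$\frac{dP_f}{dP_0}=\exp\Big(\sigma^{-2}\sum_i\big(f(X_i)Y_i-f(X_i)^2/2\big)\Big).$$
This expression factorises over the blocks. The pairs $(\xi_m,t_m)$ are therefore independent given the data, although the design is sequential.

Put $Z(t)=\sigma^{-2}\sum_ib_t(X_i)Y_i$, and let $p_m$ be the posterior probability that $\xi_m=0$. On $Q_m\cap A$, the posterior probability of $\{\xi_m=\pm1,\ t_m\in dt\}$ is
$$p_m\,\frac{\pi}{2(1-\pi)}\,e^{\pm Z(t)-I(t)/2}\,M\,U(dt).$$
For each $t$, one of $w$ and $-w$ is at distance at least $w$ from $\hat f(t)$. The posterior probability $p_m'$ that $|\hat f(t_m)-f(t_m)|\geq w$ thus satisfies
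$$p_m'\geq\frac\nu2\,p_m\int_{Q_m\cap A}e^{-|Z|-I/2}\,dU.$$
Let $\Gamma$ be the set of $t$ such that $I(t)\leq S_1$, $|Z(t)|\leq vu^2$, and $p_m\geq1/2$ for the block containing $t$. Then $\Gamma\subset A$, and by conditional independence,
$$P_\Pi\big(\|\hat f-f\|_\infty<w\mid\text{data}\big)\leq\exp\Big(-\sum_mp'_m\Big)\leq\exp\Big(-\frac\nu4e^{-vu^2-S_1/2}\,U(\Gamma)\Big).$$

It remains to bound $U(\Gamma)$ from below. Fix $t$ in the core of $Q_m$. Since $1-p_m$ has mean $\pi$, we have $P_\Pi(p_m<1/2)\leq2\pi$. If $\xi_m=0$, then $\exp(yZ(t)-y^2I(t)/2)$ has mean one under $P_f$ for every real $y$. Hence
$$P_\Pi\big(I(t)\leq S_1,\ |Z(t)|>vu^2\big)\leq\pi+2\exp\big(-v^2u^4/(2S_1)\big).$$
Both bounds tend to $0$ uniformly in $t$. By \eqref{lowinfo}, Fubini's theorem and Markov's inequality, $U(\Gamma)\geq v/4$ with probability tending to one. \qed

\subsection{Proof of Proposition~\ref{prop2}}

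For $2\leq j\leq k$, put $S_j=(\log_{k+1-j}n)^{1-v}$. As $\ell\to\infty$, we have
$$u^2\leq S_1\leq2\ell\leq S_2=e^{(1-v)\ell},\qquad S_{j+1}\geq e^{4S_j}\quad(2\leq j<k),\qquad S_k=o(\log n).$$
The hypothesis also gives $\nu\leq S_2\leq\log n$.

Call a block \emph{saturated at stage} $j\geq2$ if stages $1,\dots,j$ put more than $\sigma^2S_j/w^2$ points in it. This is determined by the observations made before stage $j$. Let $\chi_i=0$ if $X_i$ lies in a block saturated at or before the stage of observation $i$, and $\chi_i=1$ otherwise. Let $\bar P_f$ be the law of the data when the same design is run on
$$Y_i=\chi_if(X_i)+\varepsilon_i.$$
In this modified experiment, a bump disappears when it is examined too closely. We have $\bar P_0=P_0$. For $t\in A$ in a core and $1\leq j\leq k$,
\begin{equation}\label{cap}
\sigma^{-2}\sum_{i\text{ in stages }1,\dots,j}\chi_i\,b_t(X_i)^2\leq S_j.
\end{equation}
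We compare the mixture $\bar P_\Pi$ first with $P_0$ and then with $P_\Pi$.

\medskip
\noindent\emph{Comparison with $P_0$.} Let $\Lambda_f=d\bar P_f/dP_0$, and let $f,f'$ be independent draws from $\Pi$. By \eqref{cap} and the Cauchy--Schwarz inequality,
$$\Lambda_f\Lambda_{f'}=\Lambda_{f+f'}\exp\Big(\sigma^{-2}\sum_i\chi_if(X_i)f'(X_i)\Big)\leq\Lambda_{f+f'}\exp\big(S_k\,\#\{m:\xi_m\xi_m'\neq0\}\big).$$
Since $E_0\Lambda_{f+f'}=1$ and $M\geq n^c$,
$$E_0\Big(\frac{d\bar P_\Pi}{dP_0}\Big)^2\leq(1+\pi^2e^{S_k})^M\leq\exp(\nu^2e^{S_k}/M)\to1.$$
Thus $\TV(\bar P_\Pi,P_0)\to0$. In particular, by \eqref{window}, the $\bar P_\Pi$-probability that $J$ receives more than $\ell n|J|$ points is at most $4/(v\ell)+o(1)=o(1)$.

\medskip
\noindent\emph{Comparison with $P_\Pi$.} Run the two experiments with the same $f$ and the same errors. They produce the same data unless, in the modified one, a block with $\xi_m\neq0$ becomes saturated. Let $\Omega_{mj}$ be the event that $Q_m$ is saturated at stage $j$ and that stages $1,\dots,j$ put at most $\ell n|J|$ points in $J$. Then
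$$\TV(P_\Pi,\bar P_\Pi)\leq o(1)+\sum_{j=2}^k\Delta_j,\qquad\Delta_j=\sum_m\bar P_\Pi(\xi_m\neq0,\ \Omega_{mj}).$$
Counting design points gives, for every outcome,
\begin{equation}\label{count}
\frac1M\sum_m1_{\Omega_{mj}}\leq\frac{\ell n|J|w^2}{M\sigma^2S_j}\leq\frac{C\ell^2}{S_j}.
\end{equation}

Let $f_{-m}$ be $f$ with its $m$-th term deleted, and let $p>1$. By \eqref{cap}, the likelihood ratio of $\bar P_f$ to $\bar P_{f_{-m}}$, restricted to the first $j-1$ stages, has $p$-th moment at most $\exp(p(p-1)S_{j-1}/2)$ under $\bar P_{f_{-m}}$. The event $\Omega_{mj}$ is determined by these stages, so Hölder's inequality gives
$$\bar P_f(\Omega_{mj})\leq e^{(p-1)S_{j-1}/2}\,\bar P_{f_{-m}}(\Omega_{mj})^{1-1/p}.$$
The law of $f_{-m}$ given $\xi_m\neq0$ is the law of $f$ given $\xi_m=0$, and $\bar P_\Pi(\Omega_{mj}\mid\xi_m=0)\leq2\bar P_\Pi(\Omega_{mj})$. Averaging over $f$ and $m$ with Jensen's inequality, and using \eqref{count}, we obtain
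$$\Delta_j\leq\nu\,e^{(p-1)S_{j-1}/2}\Big(\frac{C\ell^2}{S_j}\Big)^{1-1/p}.$$

For $j=2$, let $y=(1-v)\sqrt\ell$, so that $C\ell^2/S_2\leq e^{-y^2}$. The choice $p=y/\sqrt{S_1/2}$ and the hypothesis give
$$\Delta_2\leq\nu\exp\big(-(y-\sqrt{S_1/2})^2\big)\leq e^{-vS_1}\to0.$$
For $j\geq3$, take $p=2$. Both $\nu$ and $C\ell^2$ are at most $S_{j-1}$, so
$$\Delta_j\leq S_{j-1}^{3/2}e^{-3S_{j-1}/2}\leq e^{-S_{j-1}}.$$
The sum of these terms is at most $2e^{-S_2}$, whatever $k$ is, and so tends to $0$. \qed

\subsection{Hölder functions and kernel estimators}\label{sec:est}

The two lemmas of this section are standard. We give them in the form we use.

\begin{lemma}\label{holder}
Let $t>0$ and let $F$ be a function on $[0,1]$ with $[F]_t<\infty$.
\begin{itemize}
\item[(a)] For $0<h\leq1$ and all $x,y$,
$$|F(x)-F(y)|\leq C_t\big(\|F\|_\infty+[F]_th^t\big)\big(|x-y|/h\big)^{t\wedge1}.$$
Moreover, $[F]_r\leq C_0$ for $F\in\Sigma(s)$.
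\item[(b)] If the set $Z$ of non-isolated zeros of $F$ is not empty, then $|F(x)|\leq[F]_t\,\mathrm{dist}(x,Z)^t$.
\end{itemize}
\end{lemma}

\begin{proof}
On an interval of length $h$, $F$ is within $[F]_th^t$ of a Taylor polynomial. The equivalence of norms on polynomials gives $\|F^{(j)}\|_\infty\leq C_th^{-j}(\|F\|_\infty+[F]_th^t)$ for $j<t$, and (a) follows. By Rolle's theorem and continuity, all derivatives of order less than $t$ vanish on $Z$. Taylor's formula then gives (b).
\end{proof}

\begin{lemma}\label{kernel}
We have $0<\beta<1$. At every level, including the default one, and at every interior point $x$, the variable $\hat f(x)$ is Gaussian with variance at most $\varsigma^2$. Values at points more than $3Rh$ apart use disjoint observations. Furthermore,
$$|E_f\hat f(x)-f(x)|\leq w-(u-1)\varsigma\qquad\text{for }f\in\Sigma(r),$$
and the left-hand side is uniformly $o(w)$ for $f\in\Sigma(s)$.
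\end{lemma}

\begin{proof}
The first-order condition for the convex problem which defines $\psi$ is
\begin{equation}\label{foc}
\int\varphi\psi\geq\|\psi\|_2^2\qquad\text{whenever }[\varphi]_r\leq1\text{ and }\varphi(0)=1.
\end{equation}
If $\varphi\notin L^2$, we first multiply it by a smooth cut-off function of $(\log|x|)/T$. This increases $[\varphi]_r$ by $O(1/T)$, which a dilation corrects, and we let $T\to\infty$.

Taking $\varphi=1$ shows that $0<\beta\leq1$. Extend $f\in\Sigma(r)$ to $\mathbb R$ by keeping $f^{(q)}$ constant on each side of $[0,1]$, and apply \eqref{foc} to $\varphi(y)=1\pm(f(x+hy)-f(x))/w$. This gives
\begin{equation}\label{bias}
\Big|\int\kappa(y)f(x+hy)\,dy-f(x)\Big|\leq(1-\beta)w=w-u\varsigma.
\end{equation}
A bounded kernel cannot reproduce every smooth function, so $\beta<1$. The integral in \eqref{bias} differs from $E_f\hat f(x)$ by $O(N^{-(r\wedge1)})=o(\varsigma)$, which proves the bound on $\Sigma(r)$.

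Applying \eqref{foc} to polynomials shows that $\kappa$ reproduces those of degree less than $r$. Being even, it also reproduces those of degree $r$ when $r$ is odd. Since $r$ is not an even integer, the bias on $\Sigma(s)$ is $O(h^{\min(s,\lfloor r\rfloor+1)}+N^{-(r\wedge1)})=o(w)$.

By the Cauchy--Schwarz inequality, the variance is at most $\sigma^2\|\kappa\|_2^2/(Nh)=\varsigma^2$. Finally, $\hat f(x)$ uses only design points within $Rh+1/N$ of $x$.
\end{proof}

This is the only place where even integers $r$ are excluded. For such $r$, replace $\kappa$ by the pilot kernel and put $\varsigma=\sigma\|\kappa\|_2/\sqrt{Nh}$. Then take $w=C_0h^r+u\varsigma$, where $C_0h^r$ bounds the left-hand side of \eqref{bias}, and $\beta=u\varsigma/w$. The lemma and the rest of the proof hold as written, with $w$ multiplied by a constant.

As for the wavelet balls of \cite{MM}, for non-integer regularities each lies between two Hölder balls. Our upper bounds use only that both classes are contained in Hölder balls. Our lower bounds use only that $\Sigma(r)$ contains one, and that $\Sigma(s)$ contains $0$ and is contained in one. So the orders are the same.

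\subsection{A reflection inequality}

A deviation which goes unnoticed may have any size up to the threshold $\tau$. The next lemma shows that moving the guess halfway towards the data covers it with a margin of only $\tau/2+z$. This is why $\sqrt{\ell/2}$ appears in Theorem~\ref{thm2} where $\sqrt{2\ell}$ appears in Theorem~\ref{thm1}.

\begin{lemma}\label{reflection}
Let $T$ be Gaussian with any mean $a$ and with standard deviation $\sigma_0\in(0,1]$. For $\tau,z>0$ and $\gamma\in\{0,1/2\}$,
$$P\big(|T|\leq\tau,\ |\gamma T-a|>z+(1-\gamma)\tau\big)\leq e^{-z^2/2}\,P(|T|>\tau).$$
\end{lemma}

\begin{proof}
By symmetry, assume $a\geq0$. On the event considered, $\gamma T-a\leq(1-\gamma)\tau$, so necessarily $a-\gamma T>z+(1-\gamma)\tau$. Hence
$$T-a<(1-\gamma)(T-\tau)-z\leq-z.$$
If $a<\tau$, the event is empty for $\gamma=0$, while for $\gamma=1/2$ it implies $T-a<-(\tau-a)-2z$. In all cases, $T-a<-(\tau-a)_+-z$.

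The standard normal distribution function satisfies $\Phi(-x-y)\leq e^{-y^2/2}\Phi(-x)$ for $x,y\geq0$. The probability of the event is therefore at most $e^{-z^2/2}\Phi(-(\tau-a)_+/\sigma_0)\leq e^{-z^2/2}P(T>\tau)$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop3} and~\ref{prop4}}

We may suppose that the measurements for every grid point and every stage are drawn in advance, independently, and revealed only when requested. Tests and survivors are then defined whether or not the level is abandoned. Outside an event of probability at most $(M+1)n^{-3}\leq n^{-2}$, all measurements of precision $3\log n$ are within $\theta w$ of the truth.

\begin{proof}[Proof of Proposition~\ref{prop3}]
We condition on the pilot. By the last remark, it suffices to consider errors at eliminated points. At such a point, $|\tilde f(x)-g(x)|\leq\gamma\tau\varsigma\leq\beta w$. An error larger than $w$ is thus possible only on the set
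$$D=\{x\text{ interior}:|f(x)-g(x)|>3\theta w\}.$$

Let $x\in D$, and let $p_x$ be the probability that $x$ passes test $1$. Put $T=(\hat f(x)-g(x))/\varsigma$, and let $a$ be its mean. If $x$ fails test $1$ and $|\tilde f(x)-f(x)|>w$, then $|T|\leq\tau$ and, by Lemma~\ref{kernel},
$$|\gamma T-a|=|\tilde f(x)-E_f\hat f(x)|/\varsigma>u-1=z+(1-\gamma)\tau.$$
By Lemma~\ref{reflection}, this has probability at most $e^{-\lambda}p_x$. The point $x$ can fail a later test only if its measurement is wrong by more than $\theta w$. By Lemma~\ref{budget}, the probability that it passes test $1$ and is eliminated later is thus at most $p_x\sum_{j=2}^{k'}e^{-L_j}\leq e^{-\lambda}p_x$.

Let $p=\sum_{x\in D}p_x$. If $p\leq e^{(1-\delta)\lambda}$, the probability of an error at some eliminated point is at most $2e^{-\lambda}p\leq2e^{-\delta\lambda}$.

If $p>e^{(1-\delta)\lambda}$, let $V$ be the number of points of $D$ which survive stage $k'$. Then $EV\geq p/2$. It is a sum of indicators, each of which is independent of all but at most $C$ of the others, so $\mathrm{Var}\,V\leq C\,EV$. Acceptance requires $V\leq e^{(1-2\delta)\lambda}\leq EV/2$. By Chebyshev's inequality, its probability is at most $C/EV\leq Ce^{-\delta\lambda}$.
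\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop4}]
Call an interior point \emph{quiet} if $f(x)$ and $E_f\hat f(x)$ are both within $\theta w$ of $g(x)$. We first show that, with probability at least $1-n^{-2}$, at most $e^{(1-2\delta)\lambda}$ interior points are not quiet.

With that probability, the stochastic error of $g$ on the grid is at most
$$C\sqrt{\log n/(nH)}\leq C\eta^r/\sqrt{\log n}=o(w).$$
Write $f=f_0+F$, with $f_0\in\Sigma(s)$, $[F]_r\leq C_0$ and $\Leb\{F\neq0\}\leq\mu\leq K\eta$. The bias of $g$ at $f_0$ is $O(H^s+n^{-(s\wedge1)})=o(w)$, and that of $\hat f$ is $o(w)$ by Lemma~\ref{kernel}. So $x$ is quiet provided that the contributions of $F$ to $f(x)$, $E_f\hat f(x)$ and $E_fg(x)$ are each at most $\theta w/4$ in modulus. If $f\in\Sigma(s)$, we take $F=0$, and every interior point is quiet.

In general, let $Z$ be the set of non-isolated zeros of $F$. Isolated zeros are countable, so $W=[0,1]\setminus Z$ has measure at most $\mu$. Let $c_1<1$ be a small constant and let $b\in\{2Rh,2H\}$. If
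\begin{equation}\label{clean}
\Leb\big(W\cap[x-2b,x+2b]\big)\leq c_1h,
\end{equation}
then every point of $[0,1]$ within $b$ of $x$ is within $c_1h$ of $Z$. By Lemma~\ref{holder}(b), $|F|\leq C_0c_1^rw$ at these points. Summing the left-hand side of \eqref{clean} over the grid shows that \eqref{clean} fails for at most $C\mu b/h^2\leq CKb/h$ grid points.

If $\lambda>\sqrt{\log n}$, take $b=2H$. For small $c_1$, \eqref{clean} controls all three contributions. The number of exceptional points is at most $CK(\log n)^2\leq e^{(1-2\delta)\lambda}$.

If $\lambda\leq\sqrt{\log n}$, take $b=2Rh$. Then \eqref{clean} controls the first two contributions, with at most $CK\leq e^{(1-2\delta)\lambda}$ exceptions when $\lambda_0$ is large. For the third, Lemma~\ref{holder}(b) gives $\|F\|_1\leq C_0\mu^{r+1}$. Up to a discretisation error $O(n^{-(r\wedge1)})=o(w)$, that contribution is everywhere at most
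$$C\mu^{r+1}/H\leq C\eta^r\exp\big((r+1)\sqrt{\log n}-(\log n)^{2/3}\big)=o(w).$$
This proves the claim.

Now condition on such a pilot. By \eqref{theta}, a quiet point passes test $1$ with probability at most $2\Phi(-(1-\delta)\tau)\leq e^{-L_1}$. It passes test $j\geq2$ with probability at most $e^{-L_j}$. Split the grid into at most $C$ classes within which the outcomes of a given test are independent. By Hoeffding's inequality, more than $M(e^{-L_j}+(\log n)^{-4})$ quiet points pass test $j$ with probability at most $C\exp(-cM/(\log n)^8)$. The other interior points number at most $e^{\lambda_1}\leq M(\log n)^{-4}$. The level is therefore abandoned before stage $k'$ with probability $O(n^{-2})$.

When all measurements of precision $3\log n$ are accurate, no quiet point passes test $k'$, so at most $e^{(1-2\delta)\lambda}$ points survive it. Hence the level is accepted with probability $1-O(n^{-2})\geq1-1/n$. If $f\in\Sigma(s)$ and $\gamma=0$, then on this event each $\tilde f(x)$ is either an accurate measurement or the value of $g$ at a quiet point. Thus $\|\tilde f-f\|_G\leq\theta w\leq\delta w$.
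\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AAAK} A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. \emph{COLT}, 2017.
\bibitem{Arm} T. B. Armstrong. Adaptation bounds for confidence bands under self-similarity. \emph{Bernoulli} 27, 2021.
\bibitem{Bull} A. D. Bull. Honest adaptive confidence bands and self-similar functions. \emph{Electron. J. Stat.} 6, 2012.
\bibitem{Bull2} A. D. Bull. Spatially-adaptive sensing in nonparametric regression. \emph{Ann. Statist.} 41, 2013.
\bibitem{CLM} T. T. Cai, M. Low and Z. Ma. Adaptive confidence bands for nonparametric regression functions. \emph{J. Amer. Statist. Assoc.} 109, 2014.
\bibitem{Castro} R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. \emph{Bernoulli} 20, 2014.
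\bibitem{CWN} R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. \emph{NIPS}, 2005.
\bibitem{Don} D. L. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probab. Theory Related Fields} 99, 1994.
\bibitem{DS} L. Dümbgen and V. G. Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 2001.
\bibitem{GW} C. Genovese and L. Wasserman. Adaptive confidence bands. \emph{Ann. Statist.} 36, 2008.
\bibitem{GN} E. Giné and R. Nickl. Confidence bands in density estimation. \emph{Ann. Statist.} 38, 2010.
\bibitem{HCN} J. Haupt, R. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{HN} M. Hoffmann and R. Nickl. On adaptive inference and confidence bands. \emph{Ann. Statist.} 39, 2011.
\bibitem{Kor} A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.} 38, 1993.
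\bibitem{Leo} S. L. Leonov. On the solution of an optimal recovery problem and its applications in nonparametric regression. \emph{Math. Methods Statist.} 6, 1997.
\bibitem{LT} O. V. Lepski and A. B. Tsybakov. Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. \emph{Probab. Theory Related Fields} 117, 2000.
\bibitem{Low} M. G. Low. On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 1997.
\bibitem{MN} M. L. Malloy and R. D. Nowak. Sequential testing for sparse recovery. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{MM} P.-Y. Massé and W. Meiniel. Adaptive confidence bands in the nonparametric fixed design regression model. arXiv:1207.3975, 2012.
\bibitem{PTPK} T. Paquier, A. B. Tsybakov, F. Portier and M. M. Kalan. Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678, 2026.
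\bibitem{Sim} M. Simchowitz, K. Jamieson, J. W. Suchow and T. L. Griffiths. Adaptive sampling for convex regression. arXiv:1808.04523, 2018.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Zhao} R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.
\end{thebibliography}

\end{document}
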